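# Pairwise Lookahead: The Computational Price of Unknown Hyperparameters in Bayesian Optimization and Level-Set Estimation Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian optimization (BO) and level-set estimation (LSE) when the mean, the kernel and the noise function are drawn from a hyperprior on $m$ arbitrary models. Our benchmark is the best adaptive policy with unlimited computation. We give a polynomial-time algorithm, PairVaR, that chooses two points at a time and allows pointwise costs and heteroscedastic noise. At bounded signal-to-noise ratio and fixed confidence, if any policy reaches expected loss $\epsilon$ with $T$ unit-cost evaluations, then PairVaR certifies loss $\tilde O(\epsilon)$ with $\tilde O(T^2)$ evaluations. The dependence on $m$ and on the domain size is polylogarithmic, and no submodularity is assumed. If only the mean is uncertain, the bound improves to $\tilde O(T)$. We then show that the exponent two is optimal: under the randomized exponential time hypothesis, no polynomial-time algorithm achieves $\tilde O(T^{2-\alpha})$ for any $\alpha>0$, for either problem.

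## 1 Introduction

Bayesian optimization searches for a maximizer of an expensive function, and level-set estimation searches for the region where the function exceeds a threshold. Bogunovic, Scarlett, Krause and Cevher [1] solved both with one lookahead rule, TruVaR, and bounded its cost in terms of the cheapest designs that reduce the posterior variance. Their theorem assumes a known kernel and submodular variance reduction. They left the effect of learning hyperparameters online as an open direction.

The usual Bayesian response to unknown hyperparameters is to give them a prior [2]. There is then an optimal policy, which decides how much to spend on learning the model and how much on learning the function. It is defined by a dynamic program of exponential size. This paper asks how many more evaluations a *tractable* policy needs.

The answer is that the budget is squared. Information about a kernel is carried by pairs of observations, and a well-planned design obtains about $T^2$ useful pairs from $T$ points. A greedy rule can buy pairs one at a time. In general, nothing efficient does substantially better.

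### 1.1 Previous Work

Regret bounds for BO are known for unknown lengthscales [3, 4] and for finite families of priors [5]. Liu and Singh [6] proved a statistical obstruction to adapting to unknown smoothness in the frequentist setting. These results concern worst-case rates or the maximum information gain, and do not compare with the optimal policy for a given hyperprior.

Krause and Guestrin [7] bounded the advantage of sequential designs in terms of the entropy of the hyperparameters, for a mutual information objective. Greedy rules competitive with optimal adaptive policies are known for explicitly listed hypotheses [8, 9], but listing the possible functions of a Gaussian process takes exponential space. The comparison of the knowledge gradient with the optimal policy in [10] assumes submodularity.

Both terms of our acquisition function have precedents. For BO, the variance term is the minimum regret search criterion of Metzen [11]. Hellinger disagreement between hyperparameters, at a single point, was used by Hvarfner et al. [12]. Takeno [13] recently proved regret guarantees for a related lookahead rule without submodularity, for a known kernel.

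Our lower bound goes through a covering problem of MinRep type on $N$ groups of labels. Under the exponential time hypothesis, Dinur and Manurangsi [14] obtain a gap of $N^{1/2-o(1)}$ for such problems. Tight gaps for related problems were obtained under a strong planted clique hypothesis [15]. We need a gap of $N^{1-\gamma}$ for every $\gamma>0$, with constraints that a covariance matrix can express.

### 1.2 Contributions

We give an algorithm whose cost is at most $\tilde O(T)$ times that of any sufficiently accurate adaptive policy making $T$ evaluations (Theorem 3.1). The models may be unrelated to one another. To our knowledge, no bound polynomial in the optimal budget and polylogarithmic in the domain size was previously known under a general hyperprior.

We prove that the factor $T$ cannot be replaced by $T^{1-\alpha}$ in polynomial time, even with unit costs and unit noise (Theorem 3.2). The factor disappears when the kernel and noise function are known and only the mean is uncertain.

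## 2 Problem Setup and Proposed Algorithm

**Setup:** The domain $D$ has $n\ge2$ points. A model $Z\in[m]$ is drawn from a known distribution. Given $Z=z$, the function $f$ is Gaussian with mean $\mu_{z,0}$ and kernel $k_{z,0}$, where $k_{z,0}(x,x)\le1$. Evaluating $x$ costs $c(x)\ge c_{\min}>0$ and returns $f(x)$ plus independent $N(0,\sigma_z^2(x))$ noise, with $\sigma_z(x)>0$. The signal-to-noise parameter is

$$\kappa=\max_{x,z,z'}\frac{k_{z,0}(x,x)+\sigma_z^2(x)}{\sigma_{z'}^2(x)}.$$

For known constant noise $\sigma^2$, we have $\kappa\le1+\sigma^{-2}$.

At any time, the posterior consists of weights $p(z)$ and, for each $z$, a Gaussian law with mean $\mu_z$ and kernel $k_z$. We write $\mathbb E_z$ for expectation under this law.

An *answer* is a point $a\in D$ for BO and a set $a\subseteq D$ for LSE. Let $A^*$ be the singleton containing a maximizer (BO), or the set $\{x:f(x)>h\}$ for a given threshold $h$ (LSE). The losses are

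$$\mathrm{loss}(a)=\max_x f(x)-f(a)\quad\text{(BO)},\qquad \mathrm{loss}(a)=\sum_{x\in a\triangle A^*}|f(x)-h|\quad\text{(LSE)}.$$

Up to normalization, the second is the loss used in [16]. We set $r_z(a)=\mathbb E_z\,\mathrm{loss}(a)$.

**PairVaR algorithm:** The uncertainty remaining within model $z$, and its expected decrease from evaluating $x$, are

$$\Psi_z=\mathbb E_z\sum_{\bar x\in A^*}\big(f(\bar x)-\mu_z(\bar x)\big),\qquad G_z(x)=\frac{\mathbb E_z\big[(f(x)-\mu_z(x))\sum_{\bar x\in A^*}k_z(x,\bar x)\big]}{k_z(x,x)+\sigma_z^2(x)}. \tag{1}$$

For LSE, $\Psi_z$ is a sum of posterior variances, each weighted by the density of $f(\bar x)$ at $h$. For BO, it is the expected regret of recommending the maximizer of a posterior sample.

Given $\epsilon,\delta\in(0,\frac12)$ and a small absolute constant $c_0$, put

$$\eta=\frac{\epsilon\delta}{8},\qquad \epsilon_0=\frac{c_0\,\epsilon\,\delta^3}{\log(n/(\epsilon\delta))}.$$

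Let $q_z^{x,x'}$ be the predictive density, under model $z$, of two fresh evaluations at $x$ and $x'$. Define

$$\mathcal V(x)=\sum_z p(z)\frac{G_z(x)}{\epsilon_0+\Psi_z},\qquad \mathcal I(x,x')=\sum_{z,z'}p(z)p(z')\Big(1-\int\sqrt{q_z^{x,x'}q_{z'}^{x,x'}}\Big).$$

The first term rewards relative variance reduction, with $\epsilon_0$ acting as a truncation level. The second rewards pairs on which the models disagree, and has a closed form.

> **Algorithm 1: PairVaR.** Repeat:
> 1. Search for an answer $a$ with $p\{z:r_z(a)>4\eta\}\le\delta/2$, as described in Appendix A. If one is found, return it.
> 2. Choose $(x,x')\in D^2$, allowing $x=x'$, to maximize
> $$\frac{\mathcal V(x)+\mathcal I(x,x')}{c(x)+c(x')}. \tag{2}$$
> 3. Evaluate both points and update the posterior.

The reason for using two points is that models differing only in their correlations predict the same law for any single first observation.

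## 3 Theoretical Bounds

Each statement below applies to both BO and LSE. Proofs are in the supplementary material, and $C$ denotes an absolute constant that may change from line to line.

**Definition 3.1.** An answer is *$\epsilon$-accurate* if its loss is at most $\epsilon$. For $T\ge1$ and $B>0$, a *$(B,T)$-policy* is an adaptive, possibly randomized rule that always makes at most $T$ evaluations, of total cost at most $B$, and then answers. Its *risk* is its expected loss under the prior, including the draw of $Z$.

### 3.1 General Result

**Theorem 3.1.** *The probability that PairVaR returns an answer that is not $\epsilon$-accurate is at most $\delta$. If some $(B,T)$-policy has risk at most $\epsilon_0$, then with probability at least $1-\delta$, PairVaR stops at cumulative cost at most*

$$C\,\kappa^2\delta^{-4}\Lambda^{13}\cdot TB,\qquad \Lambda=\log\frac{nmT}{\epsilon\delta}. \tag{3}$$

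*If all models have the same kernel and noise function, then $TB$ can be replaced by $B$.*

The algorithm uses neither $B$ nor $T$. Given a cost cap $\bar C$ at least as large as (3), a Monte Carlo implementation takes a number of arithmetic operations polynomial in $n$, $m$, $1/\epsilon$, $1/\delta$ and $\bar C/c_{\min}$. It satisfies the theorem with failure probabilities $2\delta$ (Appendix A).

The proof rests on a dichotomy. If the benchmark policy can learn something about $Z$, then some pair of points has a large value of $\mathcal I$. If it cannot, then it behaves almost identically under most models. In that case, either one of its points has a large value of $\mathcal V$, or one of its possible answers is already good.

### 3.2 Results for Specific Settings

**Unit costs:** Let $T^*(\xi)\ge1$ be the least number of evaluations with which some policy has risk at most $\xi$. Taking $B=T=T^*(\epsilon_0)$ gives the following.

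**Corollary 3.1.** *For fixed $\kappa$ and $\delta$, PairVaR stops within $\tilde O(T^*(\epsilon_0)^2)$ evaluations with probability at least $1-\delta$. If only the mean depends on $z$, the bound is $\tilde O(T^*(\epsilon_0))$.*

Here $\tilde O$ hides powers of $\Lambda$. A grid over $d$ hyperparameters therefore affects the overhead in evaluations only polynomially in $d$, although the running time grows with the size of the grid.

**Choosing the noise level:** As in [1], each location may be offered at several noise levels and prices. We represent these by perfectly correlated copies of the location. Theorem 3.1 then compares PairVaR with policies that switch adaptively among the levels, with $\kappa$ determined by the most precise level.

### 3.3 A Matching Lower Bound

The randomized exponential time hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$.

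**Theorem 3.2.** *Assume randomized ETH, and fix $\alpha\in(0,1)$ and $A>0$. Consider instances with unit costs, unit noise variance and $\kappa\le2$, given together with an integer $T$ such that some policy with $T$ evaluations has risk at most $1/n$. No randomized algorithm running in time polynomial in the instance size and $T$ returns, on every such instance, a $\frac14$-accurate answer with probability at least $\frac12$ using at most*

$$T^{2-\alpha}\log^A(nm)$$

*evaluations.*

For fixed $\epsilon,\delta$ and large $n$, we have $1/n\le\epsilon_0$, so Corollary 3.1 solves these instances with $\tilde O(T^2)$ evaluations. The optimal polynomial-time exponent is thus exactly two. The obstruction is computational, since the benchmark policy does not know $Z$ either.

## 4 Conclusion

We have determined how hyperparameter uncertainty affects the budget of tractable policies for BO and LSE:

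- **Uncertain means** cost a polylogarithmic factor over the optimal adaptive policy.
- **Uncertain kernels and noise functions** at most square the number of evaluations, and a two-point lookahead achieves this.
- **Deeper planning** cannot improve the exponent in polynomial time, unless randomized ETH fails.

The upper bound loses a factor $O(\delta^{-3}\log(n/(\epsilon\delta)))$ in accuracy. It is polynomial in $\kappa$ and $1/\delta$, so it does not cover noiseless observations, and its logarithmic exponents are not optimized. The lower bound uses a growing number of specially constructed kernels. The best exponent for a fixed number of models, or for standard parametric families, remains open.

# Supplementary Material

## A Further Details of the Algorithm

**Finding an answer:** Step 1 must succeed whenever

$$\text{some answer } a \text{ satisfies } p\{z:r_z(a)>\eta\}\le\delta/8. \tag{4}$$

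For BO, we try every point.

For LSE, let $s_{zx}=\mathbb 1\{\mu_z(x)>h\}$ and $r_z^0=\min_a r_z(a)$, so that

$$r_z(a)=r_z^0+\sum_x|\mu_z(x)-h|\cdot|\mathbb 1\{x\in a\}-s_{zx}|.$$

We solve a linear program in $t_x,o_z\in[0,1]$. It requires $\sum_zp(z)o_z\le\delta/8$, sets $o_z=1$ when $r_z^0>\eta$, and requires for every other $z$ that

$$r_z^0+\sum_x|\mu_z(x)-h|\,\big(|t_x-s_{zx}|-o_z\big)_+\le\eta.$$

Under (4), there is a feasible solution with values in $\{0,1\}$. Given any feasible solution, take $a=\{x:t_x>\frac12\}$. Each $z$ with $o_z\le\frac14$ has $r_z(a)\le4\eta$, and the other models have weight at most $\delta/2$.

**Estimating the expectations:** The integrands defining $\Psi_z$ and $G_z(x)$ have second moment at most $n^2$. For BO, $r_z(a)=\mathbb E_z\max f-\mu_z(a)$, and $\max f$ has variance at most one. For LSE, $r_z$ has a closed form.

Polynomially many posterior samples therefore estimate every $r_z(a)$ for BO to within $\eta$, and every numerator in (2) to within $c_{\min}/(2\bar C)$. We can make this hold in all rounds with probability $1-\delta$. Using the threshold $2\eta$ for the estimated $r_z(a)$ preserves both properties of Step 1. The selected ratio is within $1/(2\bar C)$ of the best. When $\bar C$ is at least (3), this loses at most half of the rate $\rho$ in Appendix B.3. That argument then applies up to the first estimation failure.

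## B Proof of General Result (Theorem 3.1)

### B.1 Progress within one model

Fix a posterior state and a model $z$, and drop $z$ from the notation. Write $f(x)=\mu(x)+\langle\phi(x),\theta\rangle$, where $\theta$ is standard Gaussian and has additional coordinates for the noise of each potential evaluation. For a multiset $S$ of evaluations, let $P_S$ project onto the span of the functionals of $\theta$ that they reveal.

Both problems are sums of at most $n$ *tasks*. A task is to choose the largest of at most $n$ options $F_i(\theta)=\lambda_i+\langle v_i,\theta\rangle$ with $\|v_i\|\le1$, and its loss is the regret. BO is one task. LSE has one task per point, with options $f(x)-h$ and $0$.

For a task, let $g=\max_iF_i$, let $i^*$ be the best option, and set $V=v_{i^*}$ and $H=\mathbb E[V\theta^\top]$. The gradients of the log-sum-exp smoothings $\tilde g$ of $g$ converge to $V$ boundedly and almost everywhere. Gaussian integration by parts then gives $H=\lim\mathbb E\nabla^2\tilde g\succeq0$. With $H$ summed over tasks, $\Psi=\operatorname{tr}H$. Define $G(S)=\operatorname{tr}(HP_S)$.

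**Lemma B.1.** *The function $G$ is nondecreasing, takes values in $[0,\Psi]$, and agrees with (1) on singletons. Evaluating a fixed $S$ decreases $\Psi$ by $G(S)$ in expectation. Moreover, $G(S)\le\kappa\sum_{x\in S}G(x)$.*

*Proof.* Monotonicity and the range follow from $H\succeq0$. For each task, the expected new value of $\Psi$ is $\mathbb E\langle V,\theta-P_S\theta\rangle=\Psi-G(S)$.

The matrix $H$ is supported on the coordinates of $f$. On those coordinates, $P_S$ compresses to $M(I+M)^{-1}\preceq M$, where $M=\sum_{x\in S}u_xu_x^\top$ and $u_x=\phi(x)/\sigma(x)$. Hence $G(x)=u_x^\top Hu_x/(1+\|u_x\|^2)$, which is (1), and $G(S)\le\sum_{x\in S}u_x^\top Hu_x$. Finally, $1+\|u_x\|^2\le\kappa$. ∎

Let $b^2=2\log(n^3/\epsilon_0)$. The next lemma adapts the revealment argument of Schramm and Steif [17] to linear measurements, and bounds Hermite tails through noise sensitivity as in [18].

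**Lemma B.2.** *Suppose that a $(B,T)$-policy evaluates the random multiset $S$, answers $\hat a$, and has expected loss $R$ under this model. For an absolute constant $C_1\ge1$,*

$$\Psi\le C_1b^2(R+\epsilon_0)+C_1b^6\,\mathbb E\,G(S), \tag{5}$$

$$\mathbb E\,r(\hat a)\le2\Psi+C_1b^2(R+\epsilon_0). \tag{6}$$

Here $r$ is computed before the policy's observations. Thus (6) bounds the loss of its answer on an independent draw of $f$.

*Proof.* Both inequalities are linear. It suffices to treat a deterministic policy and one task, with $\tau=\epsilon_0/n$ in place of $\epsilon_0$. Let $\hat\imath$ be the chosen option and put $w=v_{\hat\imath}-V$.

*Step 1: two Gaussian estimates.* Summing Gaussian tails over pairs of options shows that any random options $i,j$ satisfy

$$\mathbb E\langle v_i-v_j,\theta\rangle\le b\,\mathbb E\|v_i-v_j\|+n^2e^{-b^2/2}=b\,\mathbb E\|v_i-v_j\|+\tau. \tag{7}$$

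For a fixed projector $P$ and an independent copy $\theta'$, let $\theta_s=(I-P)\theta+P(\theta\cos s+\theta'\sin s)$. The velocity $\dot\theta_s$ is $N(0,P)$ and independent of $\theta_s$. With $Q=\nabla^2\tilde g(\theta_s)$, the inequality $Q^2\preceq(\operatorname{tr}Q)Q$ gives

$$\mathbb E\|Q\dot\theta_s\|\le\sqrt{\mathbb E\operatorname{tr}Q\cdot\mathbb E\operatorname{tr}(QP)}.$$

Integrating over $s$ and removing the smoothing, we obtain

$$\mathbb E\|V(\theta_s)-V(\theta)\|\le s\sqrt{\Psi\operatorname{tr}(HP)}. \tag{8}$$

*Step 2: small regret makes $w$ small.* Take $P=I$, and keep $i^*$ and $\hat\imath$ as determined by $\theta$. Lower bound $g(\theta_s)$ by $F_{\hat\imath}(\theta_s)$ when $\langle w,\theta'\rangle>0$, and by $F_{i^*}(\theta_s)$ otherwise. Since $\mathbb Eg(\theta_s)=\mathbb Eg(\theta)$,

$$\frac{\sin s}{\sqrt{2\pi}}\,\mathbb E\|w\|\le\frac R2+(1-\cos s)\Big(\Psi+\frac12\mathbb E\langle w,\theta\rangle\Big).$$

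Applying (7) and choosing $s=1/(16b)$ yields

$$\mathbb E\|w\|\le\frac{\Psi}{8b}+32b(R+\tau). \tag{9}$$

Since $\mathbb Er(\hat\imath)=R+\Psi+\mathbb E\langle w,\theta\rangle$, inequalities (7) and (9) prove (6).

*Step 3: what an adaptive policy can learn.* By Schoenberg's theorem [19], there are Euclidean vectors $e_i$ with $\|e_i-e_j\|^2=\|v_i-v_j\|$. Let $U=e_{i^*}$, and let $U=\sum_{d\ge0}U_d$ be its decomposition by Hermite degree. Write $\|\cdot\|_2$ for the $L^2$ norm and $\mathcal T$ for the policy's transcript. For fixed $P$, let $\Pi_P$ denote conditional expectation given $(I-P)\theta$. This operator preserves each Hermite degree.

Given $\mathcal T$, the vector $P_S\theta$ is fixed and $(I-P_S)\theta$ is $N(0,I-P_S)$. As a polynomial in the latter vector, $U_d$ has the same degree-$d$ part as $\Pi_{P_S}U_d$. For $d\ge1$, its conditional variance is therefore at least $\|\Pi_{P_S}U_d\|_2^2$, where the norm is computed with $S$ held fixed. It follows that

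$$\sum_{d\ge1}\|\mathbb E[U_d\mid\mathcal T]\|_2^2\le\mathbb E_S\big[\|U\|_2^2-\|\Pi_{P_S}U\|_2^2\big]\le\sqrt{\Psi\,\mathbb EG(S)}. \tag{10}$$

The last step uses $\|U\|_2^2-\|\Pi_PU\|_2^2=\frac12\mathbb E\|V(\theta)-V(\theta_{\pi/2})\|$, together with (8) and Jensen's inequality.

Next take $P=I$ and $s=K^{-1/2}$ in (8), where $K=\lceil(32b)^2\rceil$. This gives $2\sum_d(1-\cos^ds)\|U_d\|_2^2\le s\Psi$, and hence $\sum_{d>K}\|U_d\|_2^2\le2\Psi/\sqrt K$. Splitting at degree $K$ and using Cauchy–Schwarz and (10),

$$\operatorname{Var}\mathbb E[U\mid\mathcal T]\le2K\sqrt{\Psi\,\mathbb EG(S)}+\frac{\Psi}{8b}.$$

*Step 4: combining.* Applying (7) to the best options for $\theta$ and $\theta'$ gives

$$\operatorname{Var}U=\tfrac12\mathbb E\|V(\theta)-V(\theta')\|\ge\frac{\Psi-\tau}{2b}.$$

Also, $\mathbb E\operatorname{Var}(U\mid\mathcal T)\le\mathbb E\|U-e_{\hat\imath}\|^2=\mathbb E\|w\|$. The law of total variance and (9) now give

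$$\frac{\Psi-\tau}{2b}\le\frac{\Psi}{4b}+32b(R+\tau)+2K\sqrt{\Psi\,\mathbb EG(S)}.$$

The arithmetic–geometric mean inequality gives (5). ∎

### B.2 Progress between models

Index potential evaluations by $D\times[T]$, and divide those at $x$ by $\min_z\sigma_z(x)$. Under model $z$, they form a Gaussian vector $y$ with mean $\bar y^z$ and covariance $\Sigma^z\succeq I$, whose diagonal is at most $\kappa$. A policy reads coordinates of this vector. For a set $S$ of coordinates, define

$$d_{zz'}(S)^2=\|(\bar y^z-\bar y^{z'})_S\|^2+\|(\Sigma^z-\Sigma^{z'})_{SS}\|_F^2.$$

Then $d_{zz'}(S)$ is a pseudometric on models and is nondecreasing in $S$. Let $\mathbb P_z$ be the law of a policy's transcript, including its random seed, under model $z$.

**Lemma B.3.** *If a policy reads at most $T$ coordinates and its read set always satisfies $d_{zz'}(S)\le\beta$, then $\mathrm{TV}(\mathbb P_z,\mathbb P_{z'})\le C\beta\Lambda^{3/2}$.*

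*Proof.* Fix the seed. Interpolate the two means and covariances linearly, and denote their differences by $u$ and $E$. The total variation distance is at most the integral, along this path, of the $L^2$ norm of the score.

Fix a point $(\bar y,\Sigma)$ of the path. Let $\xi_t=\langle w_t,y-\bar y\rangle$ be the standardized innovation of the $t$-th reading. The vectors $w_t$ are predictable and supported on $S$, and the $\xi_t$ are independent standard normals. After the policy stops, set $w_t=0$ and use dummy innovations. On $S$, we have

$$\sum_tw_tw_t^\top=\Sigma_{SS}^{-1}\preceq I. \tag{11}$$

For an interval $J$, put $\zeta_J=\sum_{t\in J}\xi_tw_t$, so that $\zeta_{[1,T]}=\Sigma_{SS}^{-1}(y-\bar y)_S$. The density of a transcript is the Gaussian density of $y_S$. Its score is therefore

$$\sum_t\xi_t\langle u,w_t\rangle+\frac12\sum_t(\xi_t^2-1)\,w_t^\top Ew_t+\sum_t\xi_t\,w_t^\top E\zeta_{[1,t-1]}.$$

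All three sums are martingales. By (11), the first two have second moment at most $\beta^2$.

For the third, we use the Rademacher–Menshov decomposition. There are at most $2T$ dyadic intervals in $[T]$. Each prefix is a disjoint union of at most $\ell=\lfloor\log_2T\rfloor+1$ of them, and each time lies in at most $\ell$. Cauchy–Schwarz and (11) give

$$\sum_t\big(w_t^\top E\zeta_{[1,t-1]}\big)^2\le\ell\sum_{J\text{ dyadic}}\ \sum_{i\in S}(E\zeta_J)_i^2. \tag{12}$$

For fixed $J$ and $i$, the variable $(E\zeta_J)_i$ is a martingale sum with predictable variation $Q_{J,i}=\sum_{t\in J}(Ew_t)_i^2$. Put $\lambda=\beta^2/T^2$. Averaging the exponential martingale over a Gaussian parameter [20] shows that

$$X_{J,i}=(1+Q_{J,i}/\lambda)^{-1/2}\exp\frac{(E\zeta_J)_i^2}{2(Q_{J,i}+\lambda)}$$

has mean one. Let $X$ be the sum of these variables over all dyadic $J$ and all $nT$ coordinates, so that $\mathbb EX\le2nT^2$.

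By (11), $Q_{J,i}\le\beta^2$ for $i\in S$, and $\sum_J\sum_{i\in S}(Q_{J,i}+\lambda)\le(\ell+2)\beta^2$. Hence (12) is at most

$$\ell(\ell+2)\beta^2\big(2\log(1+X)+\log(1+T^2)\big).$$

By Jensen's inequality, its expectation is at most $C\beta^2\Lambda^3$. ∎

Let $T'=1$ if all models share their kernel and noise function, and $T'=T$ otherwise.

**Lemma B.4.** *Suppose that $\mathcal I(x,x')\le\rho\,(c(x)+c(x'))$ for all pairs. For every $(B,T)$-policy and every $\beta\in(0,1]$,*

$$\nu:=\sum_{z,z'}p(z)p(z')\,\mathrm{TV}(\mathbb P_z,\mathbb P_{z'})\le C\beta\Lambda^{3/2}+\frac{C\kappa^2\rho\,T'B}{\beta^2}.$$

*Proof.* Write $d_{zz'}(x,x')$ for the distance associated with two separate evaluations at $x$ and $x'$. For the two bivariate laws, let $\bar\Sigma\preceq2\kappa I$ be the average covariance, and let $u,E$ be the differences of means and covariances. Put $E_0=\frac12\bar\Sigma^{-1/2}E\bar\Sigma^{-1/2}$. Then

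$$-\log\int\sqrt{q_z^{x,x'}q_{z'}^{x,x'}}=\frac18u^\top\bar\Sigma^{-1}u-\frac14\log\det(I-E_0^2)\ge\frac{d_{zz'}(x,x')^2}{64\kappa^2}.$$

For independent $z,z'\sim p$, this gives $\mathbb E\min\{1,d_{zz'}(x,x')^2\}\le128\kappa^2\,\mathcal I(x,x')$.

Call $z$ an *outlier* for $S$ if $p\{z':d_{zz'}(S)>\beta\}\ge\frac12$. An outlier remains one when $S$ grows. Two non-outliers are both within $\beta$ of some third model, and hence within $2\beta$ of each other.

Fix $S$ with at most $T$ points and cost at most $B$. We have $d_{zz'}(S)^2\le\sum_{i,j\in S}d_{zz'}(x_i,x_j)^2$, and the terms $i=j$ suffice when the covariances coincide. These pairs have total cost at most $2T'B$. Markov's inequality bounds the weight of the outliers for $S$ by

$$\omega=512\,\kappa^2\rho\,T'B/\beta^2.$$

The policy's design depends on the true model, so we still need to show that the true model is rarely an outlier. Let $O_z$ be the event that $z$ is an outlier for the final design. For independent $z,z'\sim p$, the preceding bound gives $\mathbb E\,\mathbb P_{z'}(O_z)\le\omega$.

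For a fixed pair $z,z'$, halt the policy just before any reading that would make either model an outlier. By Lemma B.3, the laws of the halted transcript differ by at most $\chi=C\beta\Lambda^{3/2}$. Whether $z$ causes such a halt is determined by the halted transcript. This event has probability at most $\mathbb P_{z'}(O_z)$ under $z'$, and so at most $\mathbb P_{z'}(O_z)+\chi$ under $z$. Consequently,

$$\mathrm{TV}(\mathbb P_z,\mathbb P_{z'})\le\chi+\mathbb P_z(\text{halt})\le2\chi+\mathbb P_{z'}(O_z)+\mathbb P_z(O_{z'}).$$

Averaging gives $\nu\le2\chi+2\omega$. ∎

### B.3 Completing the proof

When PairVaR returns $a$, Markov's inequality bounds the posterior probability of $\mathrm{loss}(a)>\epsilon$ by $\delta/2+4\eta/\epsilon=\delta$. This proves the first claim.

Now fix a $(B,T)$-policy of risk at most $\epsilon_0$. At any state of PairVaR, imagine running this policy from its beginning with fresh noise. Let $R_z$ be its expected loss under the current posterior for model $z$, and put $\bar R=\sum_zp(z)R_z$. As PairVaR proceeds, $\bar R$ is a nonnegative martingale with mean at most $\epsilon_0$. With probability at least $1-\delta/2$, it never exceeds $2\epsilon_0/\delta$.

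We claim that if $\bar R\le2\epsilon_0/\delta$ and the maximum of (2) is at most

$$\rho=\frac{c_2\,\delta^3}{\kappa^2\Lambda^{12}\,T'B},$$

then (4) holds, so the algorithm stops. Here $c_2$ is a small absolute constant.

Let $\bar{\mathbb P}=\sum_zp(z)\mathbb P_z$, so that $\sum_zp(z)\mathrm{TV}(\mathbb P_z,\bar{\mathbb P})\le\nu$. Put $g_z=\mathbb E_{\mathbb P_z}G_z(S)/(\epsilon_0+\Psi_z)$. Taking $x'=x$ in (2) shows that $\mathcal V(x)\le2\rho\,c(x)$. By Lemma B.1,

$$\sum_zp(z)g_z\le\nu+\kappa\,\mathbb E_{\bar{\mathbb P}}\sum_{x\in S}\mathcal V(x)\le\nu+2\kappa\rho B.$$

If $g_z\le1/(2C_1b^6)$, then (5) gives $\Psi_z\le3C_1b^2(R_z+\epsilon_0)$, and (6) gives $\mathbb E_{\mathbb P_z}r_z(\hat a)\le7C_1b^2(R_z+\epsilon_0)$.

Draw $z\sim p$ and, independently, draw $\hat a$ from $\bar{\mathbb P}$. Changing measure to $\mathbb P_z$ and applying Markov's inequality twice,

$$\Pr[r_z(\hat a)>\eta]\le\nu+2C_1b^6(\nu+2\kappa\rho B)+\frac{21C_1b^2\epsilon_0}{\delta\eta}. \tag{13}$$

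The last term is at most $\delta/16$ when $c_0$ is small, since $b^2\le C\log(1/c_0)\log(n/(\epsilon\delta))$. With $c_0$ fixed, $b^2=O(\Lambda)$. Apply Lemma B.4 with $\beta=c_1\delta\Lambda^{-9/2}$. Choosing first $c_1$ and then $c_2$ small makes the other terms of (13) sum to at most $\delta/16$. Some value of $\hat a$ therefore satisfies (4), which proves the claim.

Finally, consider the nonnegative potential

$$\Phi=\mathrm{Ent}(p)+\sum_zp(z)\log(1+\Psi_z/\epsilon_0),$$

where $\mathrm{Ent}$ is Shannon entropy. Initially $\Phi\le C\Lambda$, since $\Psi_z\le n$.

Suppose that $(x,x')$ is evaluated. By Lemma B.1 and concavity of the logarithm, the second term of $\Phi$ decreases in expectation by at least $\mathcal V(x)$. Writing $q_z=q_z^{x,x'}$ and $\bar q=\sum_zp(z)q_z$, the first term decreases in expectation by

$$\sum_zp(z)\,\mathrm{KL}(q_z\|\bar q)\ge\sum_zp(z)\big\|\sqrt{q_z}-\sqrt{\bar q}\big\|_2^2\ge\frac12\sum_{z,z'}p(z)p(z')\big\|\sqrt{q_z}-\sqrt{q_{z'}}\big\|_2^2=\mathcal I(x,x').$$

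Until the algorithm stops or $\bar R$ exceeds $2\epsilon_0/\delta$, the potential thus decreases in expectation by at least $\rho$ per unit cost. The expected cost up to that time is at most $C\Lambda/\rho$. With probability at least $1-\delta/2$, this cost is at most $2C\Lambda/(\rho\delta)$. Together with the bound on $\bar R$, this proves (3). ∎

## C Proof of the Lower Bound (Theorem 3.2)

We use two published results. By the sparsification lemma [21], randomized ETH rules out time $2^{o(v)}$ even for formulas with $v$ variables and $O(v)$ clauses. By the quasi-linear PCP theorem [22], such a formula can be converted in polynomial time to a 3-CNF formula on $\bar v$ variables, with $v\le\bar v\le v\operatorname{polylog}v$. Satisfiability is preserved, and in the unsatisfiable case every assignment violates a fixed positive fraction of the clauses.

Set $\gamma=\alpha/(A+3)$. In this appendix, constants may depend on $\gamma$, and $v$ is large.

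### C.1 A covering problem with a nearly linear gap

The construction follows the plane-versus-plane test of Raz and Safra [23], but uses few hyperplanes in a space of high constant dimension. Agreement then propagates along long walks, which lets us handle many labels per hyperplane.

**Construction:** Put

$$N=\lceil\bar v^{3/\gamma}\rceil,\quad \Delta=N^\gamma,\quad \ell_0=2^{\lceil400/\gamma\rceil},\quad w=\ell_0+3,\quad u=\lceil\bar v^{1/w}\rceil,\quad d=wu.$$

Choose a prime $q\in[4N^{2\ell_0},8N^{2\ell_0}]$, and place the variables at distinct points of $\{1,\dots,u\}^w\subset\mathbb F_q^w$. Let $\mathcal P$ be the space of polynomials of total degree at most $d$. Its dimension $s$ satisfies $\bar v\le s=O(\bar v)$. Set $M=4s$.

For each $i\in[N]$, independently draw:

- a set $H_i=\{y:\langle a_i,y\rangle=b_i\}$, with $(a_i,b_i)$ uniform;
- a sample of $O(\log N)$ independent clauses, large enough that, in the unsatisfiable case, any fixed assignment satisfies all of them with probability at most $N^{-2}$.

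Let $W_i$ be the union of $H_i$ and the hyperplanes $\{y_1=\text{const}\}$ through the variables of the sampled clauses. A *label in group $i$* is a function on $W_i$ that extends to a member of $\mathcal P$ and gives those variables Boolean values satisfying the sample. Labels in groups $i$ and $j$ are *consistent* if they agree on $W_i\cap W_j$. Within one group, consistency is equality.

With probability $1-o(1)$, the following properties hold.

**(P1)** Any three of the vectors $a_i$ are linearly independent.

**(P2)** Let $E$ be the intersection of a hyperplane of $W_i$ with a hyperplane of $W_j$, allowing $i=j$ and equal hyperplanes. Let $X\in\mathcal P$ be nonzero somewhere on $E$. Then there do not exist $M$ pairwise disjoint nonempty sets $J\subseteq[N]\setminus\{i,j\}$, each of size at most $\ell_0$, such that $X$ vanishes on $E\cap\bigcap_{c\in J}H_c$.

**(P3)** In the unsatisfiable case, no assignment satisfies the samples of $M$ groups.

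Property (P1) fails with probability $O(N^3q^{2-w})$, and (P3) with probability at most $2^{\bar v}N^MN^{-2M}$.

For (P2), condition on $W_i$ and $W_j$. By the Schwartz–Zippel lemma, $X$ is nonzero at $q^{w-2}/2$ or more points of $E$. These points lie in $\bigcap_{c\in J}H_c$ pairwise independently, each with probability $q^{-|J|}$. By Chebyshev's inequality, the probability that none does is at most $2/q$. Disjoint sets $J$ give independent events, so the total failure probability is at most

$$O(N^2\log^2N)\,q^s\,(2N^{\ell_0}/q)^M=o(1).$$

Under (P1), which can be checked, each $W_i$ is a union of $O(\log N)$ hyperplanes. The total number of labels is then at most

$$Nq^{O(u^{w-1}\log N)}=\exp O(\bar v^{1-1/w}\log^2\bar v)=2^{o(v)}.$$

They can be listed in time $2^{o(v)}$ by linear algebra.

A set of labels *exposes* a pair $\{i,j\}$, $i\ne j$, if it contains two distinct labels, each in group $i$ or $j$, that agree on $W_i\cap W_j$. The two labels may be in the same group. We must allow this case because perfect correlation is transitive.

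**Lemma C.1.** *If the formula is satisfiable, there are $N$ pairwise consistent labels, one per group. If it is unsatisfiable and (P1)–(P3) hold, every set of $L\le N^2$ labels exposes at most $2\Delta L$ pairs.*

*Proof.* For the first claim, interpolate a satisfying assignment by a member of $\mathcal P$ and restrict it to each $W_i$.

For the second, suppose that more than $2\Delta L$ pairs are exposed. For each exposed pair, draw one edge between two labels that witness it. An edge is *internal* if its ends are in one group, and *crossing* otherwise. More than $\Delta L$ edges have the same type. Repeatedly deleting vertices of small degree, and then taking a component, leaves a connected multigraph of that type with minimum degree at least $\Delta$.

If an edge witnessing $\{i,j\}$ is traversed from a label in group $i$, give it the *color* $j$. The edges leaving any vertex have distinct colors.

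*Step 1: walks between inconsistent labels use a few special colors.* Consider a walk $x_0,\dots,x_{2\ell}$ with $2\ell\le\ell_0$ and endpoints in groups $i,j$. Traverse both halves towards the midpoint, and let $J$ be the set of colors seen, excluding $i$ and $j$.

For crossing edges, these colors are the groups of the interior vertices. For internal edges, they are the other members of the witnessed pairs. In both cases, $x_0$ and $x_{2\ell}$ agree on

$$W_i\cap W_j\cap\bigcap_{c\in J}H_c.$$

Suppose that the endpoints are inconsistent. Then $J$ is nonempty, and (P2) applies to the difference of their polynomial extensions. Take the union of a maximal disjoint family among the sets $J$ arising from such walks. This gives a set $K(x_0,x_{2\ell})$ of fewer than $M\ell_0$ colors that meets every such $J$. We choose it symmetrically in the endpoints, and let it be empty for consistent endpoints.

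*Step 2: a random walk rarely uses those colors.* We use entropy increments of a random walk, in the spirit of [24]. Run the stationary walk, and let $e(t)=\mathrm{Ent}(x_t\mid x_0)\in[0,2\log N]$. By telescoping, some $\ell\in\{1,2,4,\dots,\ell_0/2\}$ satisfies

$$e(2\ell)-e(\ell)\le\frac{\gamma\log N}{200}.$$

By the Markov property and stationarity, the left side is the mutual information between the first half of the walk and $x_{2\ell}$, given $x_0$.

Let $F$ be the event that the first half uses a color in $K(x_0,x_{2\ell})$. If the first half and $x_{2\ell}$ were independent given $x_0$, then $F$ would have probability at most $M\ell_0^2/\Delta\le\Delta^{-1/2}$. The inequality $P(F)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(F))$ now gives

$$\Pr[F]\le\frac{(\gamma/200)\log N+\log2}{(\gamma/2)\log N}\le0.02.$$

By reversibility, the same bound holds for the second half. The endpoints are therefore consistent with probability at least $0.96$.

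Given the midpoint, the endpoints are independent and identically distributed. Hence there is a distribution $\pi$, obtained by walking $\ell$ steps from one vertex, such that two independent samples from $\pi$ are consistent with probability at least $0.96$.

*Step 3: internal edges.* Here consistency is equality, so some label has $\pi$-mass at least $0.96$. However, (P2) with singleton sets $J$ shows that two distinct labels are joined by fewer than $M$ edges. Considering the last step of the walk, every label has mass at most $M/\Delta=o(1)$. This is a contradiction.

*Step 4: crossing edges.* Considering the last step again, every group has $\pi$-mass at most $1/\Delta$. Let $\mathcal U$ be the set of labels that are consistent with at least $2/3$ of the mass. By Markov's inequality, $\pi(\mathcal U)\ge0.88$.

Any two labels in $\mathcal U$ are both consistent with a set of labels of mass at least $1/3$. This set meets at least $\Delta/3\ge M+2$ groups, so (P2) with singletons shows that the two labels are consistent. Thus $\mathcal U$ contains $M+1$ pairwise consistent labels in distinct groups. Renumber these groups $1,\dots,M+1$.

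We glue these labels into one polynomial. Suppose that $X_t\in\mathcal P$ agrees with the first $t$ labels on $H_1,\dots,H_t$, respectively. On $H_{t+1}$, the next label minus $X_t$ vanishes on each $H_{t+1}\cap H_j$ with $j\le t$. By (P1), these are distinct hyperplanes of $H_{t+1}$. Since $d<q$, the difference is divisible by the product of their affine equations. The quotient has degree at most $d-t$, and is zero if $t>d$. Extending the quotient to $\mathbb F_q^w$, multiplying it by those equations and adding the result to $X_t$ gives $X_{t+1}\in\mathcal P$.

Let $X=X_{M+1}$. For each chosen group $i$ and each hyperplane $E$ of $W_i$, the polynomial $X$ agrees with label $i$ on $E\cap H_j$ for the $M$ other chosen groups $j$. By (P2), it agrees with that label on all of $E$, and hence on $W_i$. Setting a variable to true when $X=1$ there satisfies the samples of $M+1$ groups. This contradicts (P3). ∎

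### C.2 The Gaussian instance

Let $L_0$ be the total number of labels, and put $R=\lceil C\log(L_0+N)\rceil$ for a large constant $C$. The models are the $m=\binom N2$ pairs $z=\{i,j\}$, with the uniform prior. The domain has $n=RL_0+m$ points:

- one *prize* for each pair;
- $R$ *sensors* for each label, indexed by a replica number in $[R]$.

Costs and noise variances are one, and the LSE threshold is $h=\frac12$.

Under $z=\{i,j\}$, prize $z$ has value one and all other prizes have value zero. Each sensor has value $-n$ plus a standard normal. Two sensors share their normal if they have the same replica number and their labels lie in groups $i$ or $j$ and agree on $W_i\cap W_j$. This is an equivalence relation on the sensors of those two groups. Different classes, and all remaining sensors, have independent normals. The kernel is therefore positive semidefinite, and $\kappa\le2$. Set $T=NR$.

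**Satisfiable case:** Evaluate all replicas of the $N$ labels from Lemma C.1. For each pair of groups, average the product of the two centered observations over the replicas. This average has mean one for the true pair and zero for every other pair. The products are independent across replicas and subexponential, so the largest average identifies $Z$ except with probability $N^2e^{-\Omega(R)}\le1/(2n)$.

Return the corresponding prize, as a singleton in the case of LSE. A wrong prize contributes one to the loss. The sensors contribute at most $n\,\mathbb E(\xi-n)_+\le1/(2n)$ in expectation, where $\xi\sim N(0,1)$. The risk is at most $1/n$, so the instance satisfies the promise.

**Unsatisfiable case:** For large $v$, both $R$ and $\log(nm)$ are at most $\bar v\le N^{\gamma/3}$. The permitted number of evaluations is therefore

$$L=T^{2-\alpha}\log^A(nm)\le N^{2-\alpha+\gamma(A+2)/3}\le N^{2-2\gamma}.$$

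With probability $1-o(1)$, all sensors are negative. On this event, a $\frac14$-accurate answer must single out prize $Z$. For BO it must be that prize, and for LSE it must contain that prize and no other.

Consider a null model in which all prizes are zero and all sensors are independent. Runs of any policy under the null model and under $z$ can be coupled to agree until the policy evaluates prize $z$, or evaluates sensors whose labels expose $z$. The null run is independent of $Z$. It exposes at most $2\Delta L$ pairs by Lemma C.1, evaluates at most $L$ prizes, and singles out at most one prize in its answer. The success probability is thus at most

$$\frac{2\Delta L+L+1}{m}+o(1)=o(1).$$

**The reduction:** Suppose that an algorithm as in Theorem 3.2 exists. Given a formula, build the instance, rejecting if (P1) fails. Draw $Z$ and $f$, and simulate the algorithm within its time and evaluation limits. Accept if its answer is $\frac14$-accurate.

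This takes time $2^{o(v)}$. It accepts a satisfiable formula with probability at least $\frac12-o(1)$, and an unsatisfiable one with probability $o(1)$. A constant number of repetitions contradicts randomized ETH. ∎
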